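# A SHORT PROOF OF THE PRINCIPLE OF OPTIMALITY IN MULTIPLICATIVE LATTICES

Claude

*Autonomous unpublished manuscript*

## PREFACE

This note gives a simpler proof of the main result of T. A. Brown and R. E. Strauch on dynamic programming with partially ordered returns, under their original hypotheses.

## SUMMARY

Consider a process with finitely many stages, a nonempty compact set of feasible policies, and continuous stage returns in a regular multiplicative lattice with its order topology. We deduce from one lemma that every feasible return lies below a maximal one, and that the principle of optimality holds. The proof uses no separation axiom, no joint continuity of the multiplication, and no compactness of the set of returns. An example shows that the last two properties, on which the original proof relies, can fail.

## CONTENTS

1. Introduction
2. Definitions
3. The Problem
4. The Question of Continuity

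References

## 1. INTRODUCTION

When the returns of a decision process are only partially ordered, the maximum return of classical dynamic programming gives way to a set of nondominated returns. Brown and Strauch [1] considered compact sets of policies and continuous stage returns in a regular multiplicative lattice. Their main results state that nondominated returns exist ([1], Theorem 2) and satisfy a functional equation ([1], Theorem 3). Henig [5] later treated the principle of optimality in a general sequential model with returns in a partially ordered set.

The argument of [1] takes the order topology to be Hausdorff and the multiplication to be jointly continuous. It infers that the set of returns is compact, and it continues through a theorem on maximal chains, three lemmas on maximal elements, and a second maximization among the factorizations of a given return. The purpose of this note is to replace all of this by one induction, in which the factors of the return are fixed one at a time. Doing so also closes a gap: the order topology need not be Hausdorff (Floyd [2]), and the set of returns need not be compact (Section 4). We do not treat the supplementary result of [1] on local maxima.

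The two deductions from our lemma are of familiar kinds. The use of Zorn's lemma with the finite intersection property goes back to Wallace [7] and Ward [8], and the passage to a dominating subset is standard in multicriteria optimization. Treating one variable at a time is modeled on the usual proofs that a finite product of compact spaces is compact, and that separate Scott continuity implies Scott continuity on a product of posets (see [3]). The contribution here is the lemma, which makes these devices work under the hypotheses of [1].

## 2. DEFINITIONS

**Definition** ([1]). A "regular multiplicative lattice" is a nonempty partially ordered set $S$ with an associative operation $\circ$ such that, for every $b\in S$ and every nonempty $A\subseteq S$:

(1) If $A$ is bounded above, then $\vee A$ exists, $b\circ\vee A=\vee(b\circ A)$, and $(\vee A)\circ b=\vee(A\circ b)$.

(2) If $A$ is bounded below, then $\wedge A$ exists, $b\circ\wedge A=\wedge(b\circ A)$, and $(\wedge A)\circ b=\wedge(A\circ b)$.

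By (2), a product of several factors preserves greatest lower bounds in each factor separately. Taking $A$ to consist of two comparable elements shows that it is nondecreasing in each factor. We shall need nothing else about $\circ$.

A net $\{a_\alpha\}$ "order-converges" to $a$ if, after restriction to a tail, it is bounded and the elements

$$l_\alpha=\bigwedge_{\beta\ge\alpha}a_\beta,\qquad u_\alpha=\bigvee_{\beta\ge\alpha}a_\beta$$

satisfy $\bigvee_\alpha l_\alpha=a=\bigwedge_\alpha u_\alpha$. A set is closed in the "order topology" if it contains the limit of each of its order-convergent nets. It is immediate that intervals $\{s\mid l\le s\le u\}$, and in particular points, are closed.

Continuity of a map into $S$ refers to this topology. A map which carries convergent nets to order-convergent nets, preserving limits, is continuous in this sense, so that stricter reading of continuity is covered as well. Compact spaces are not assumed to be Hausdorff. We write $\max T$ for the set of maximal elements of $T\subseteq S$.

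Let $Y$ be a compact space, and let $h_1,\dots,h_n:Y\to S$ be continuous. For $0\le k\le n$, a "$k$-set" is a set of the form

$$E=\{y\in Z\mid s_n\circ\cdots\circ s_{k+1}\circ h_k(y)\circ\cdots\circ h_1(y)\ge c\},$$

where $Z$ is closed in $Y$, and $c$ and the $s_i$ are constants in $S$. Thus only the last $k$ factors are allowed to vary. A nonempty family of nonempty sets is "filtered" if the intersection of any two members contains a member.

**Lemma.** *Every filtered family of $k$-sets has a common point.*

**Proof.** A $0$-set is closed, so the case $k=0$ is the compactness of $Y$. Let $k\ge1$, and assume the lemma for $k-1$. Given a $k$-set $E$ as above, let $\varphi(s,y)$ be its defining product with $s$ in place of $h_k(y)$. Then

$$E[l,u]=\{y\in Z\mid l\le h_k(y)\le u,\ \ \varphi(u,y)\ge c\}$$

is a $(k-1)$-set, and $E[a,a]=E\cap h_k^{-1}(a)$.

We claim that $h_k(E)$ is closed. Let $a_\alpha=h_k(y_\alpha)$, with $y_\alpha\in E$, order-converge to $a$. By monotonicity, the sets $E[l_\alpha,u_\alpha]$ decrease with $\alpha$, and $y_\alpha\in E[l_\alpha,u_\alpha]$. By induction they have a common point $y$. Since $l_\alpha\le h_k(y)\le u_\alpha$ for all $\alpha$, we have $h_k(y)=a$. By (2), $\varphi(a,y)=\bigwedge_\alpha\varphi(u_\alpha,y)\ge c$. Thus $y\in E$, and the claim follows.

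Now let $E$ run through a filtered family of $k$-sets. The sets $h_k(E)$ form a filtered family of closed subsets of the compact set $h_k(Y)$, so they have a common point $a$. The $(k-1)$-sets $E\cap h_k^{-1}(a)$ therefore form a filtered family, and by induction they have a common point. ∎

## 3. THE PROBLEM

We keep the notation of [1]. Let $X_1,\dots,X_n$ be arbitrary topological spaces, let $S$ be a regular multiplicative lattice, and let each $g_i:X_i\to S$ be continuous. Give $X^n=X_n\times\cdots\times X_1$ the product topology. For $x\in X^n$ and $Y\subseteq X^n$, put

$$f_n(x)=g_n(x_n)\circ\cdots\circ g_1(x_1),\qquad F_n(Y)=\{f_n(x)\mid x\in Y\}.$$

**Theorem 1** (Theorem 2 of [1]). *If $Y\subseteq X^n$ is nonempty and compact, then every $p\in F_n(Y)$ satisfies $p\le q$ for some $q\in\max F_n(Y)$.*

**Proof.** Take $h_i(x)=g_i(x_i)$ in the Lemma. If $C$ is a nonempty chain in $F_n(Y)$, the $n$-sets $\{x\in Y\mid f_n(x)\ge c\}$, for $c\in C$, are nonempty and nested. They have a common point $x$, and $f_n(x)$ is an upper bound for $C$ in $F_n(Y)$. Zorn's lemma now applies. ∎

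To state the principle of optimality, let $n>1$, and write $x'=(x_{n-1},\dots,x_1)$. Let $P_n(Y)$ be the projection of $Y$ into $X_n$, and put

$$P^n(Y|x_n)=\{z'\mid z\in Y,\ z_n=x_n\},$$

$$G_n(Y)=\{g_n(x_n)\circ q\mid x_n\in P_n(Y),\ q\in\max F_{n-1}(P^n(Y|x_n))\}.$$

Evidently $G_n(Y)\subseteq F_n(Y)$.

**Theorem 2** (Theorem 3 of [1]). *If $n>1$ and $Y\subseteq X^n$ is nonempty and compact, then*

$$\max F_n(Y)=\max G_n(Y).$$

**Proof.** We show that each element of $F_n(Y)$ lies below an element of $G_n(Y)$. Let $x\in Y$ and $a=g_n(x_n)$. The set

$$Y'=\{z'\mid z\in Y,\ g_n(z_n)=a\}$$

is the projection of a closed subset of $Y$, so it is compact. By Theorem 1 there is a $z\in Y$ with $g_n(z_n)=a$ such that $q=f_{n-1}(z')$ is maximal in $F_{n-1}(Y')$ and $q\ge f_{n-1}(x')$. Since $z'\in P^n(Y|z_n)\subseteq Y'$, the element $q$ is also maximal in $F_{n-1}(P^n(Y|z_n))$. Hence $a\circ q\in G_n(Y)$, and $a\circ q\ge f_n(x)$.

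It follows that a maximal element of $F_n(Y)$ belongs to $G_n(Y)$, and is maximal there. Conversely, if an element of $G_n(Y)$ is exceeded in $F_n(Y)$, then it is exceeded in $G_n(Y)$. ∎

Note that we fixed the return $g_n(x_n)$ rather than the decision $x_n$. This is why the points of $X_n$ need not be closed. Note also that if $\circ$ is jointly continuous, as [1] takes it to be, then all $n$-sets are closed. In that case the Lemma is simply the compactness of $Y$, and the two proofs of this section are the entire argument.

## 4. THE QUESTION OF CONTINUITY

The following example plays no part in the proofs above. It shows that $F_2(Y)$ can fail to be compact, so that the Lemma cannot be bypassed by the route taken in [1]. The construction adapts a device of Novák [6] concerning products of countably compact spaces.

Let $\beta N$ be the Stone–Čech compactification of the positive integers $N$. It is a compact Hausdorff space, and the closure of each infinite $M\subseteq N$ contains $2^{\mathfrak c}$ points outside $N$, where $\mathfrak c$ is the cardinal of the continuum (see [4], Chapters 6 and 9). Choose one such point for each $M$. Let $D_1$ be the set of chosen points, and let $D_2$ be the rest of $\beta N\setminus N$. Since $D_1$ has at most $\mathfrak c$ points, the closure of every infinite $M\subseteq N$ meets both $D_1$ and $D_2$. Put $T_i=N\cup D_i$.

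Let $S$ consist of the pairs $(A_1,A_2)$ with $A_i$ closed in $T_i$. Order $S$ by componentwise inclusion, and let $\circ$ be componentwise union. Greatest lower bounds are intersections, and least upper bounds are closures of unions, so (1) and (2) hold. Put

$$0=(\emptyset,\emptyset),\qquad p_j=(\{j\},\emptyset),\qquad q_j=(\emptyset,\{j\}),\qquad r_j=q_j\circ p_j=(\{j\},\{j\}).$$

*The sequences $p_j$ and $q_j$ tend to $0$ in the order topology.* Suppose that an open set $U$ containing $0$ omits $p_j$ for all $j$ in an infinite set $M$. Take a net $j_\alpha$ in $M$ which converges in $\beta N$ to a point $t\in D_2$. The closures in $\beta N$ of its tails have only $t$ in common, and $t\notin T_1$. Thus $p_{j_\alpha}$ order-converges to $0$, contradicting the fact that $S\setminus U$ is closed. The same argument applies to $q_j$.

*Every subset of $\{r_j\mid j\in N\}$ is closed.* If a net $r_{j_\alpha}$ is not eventually constant, each of its tails has greatest lower bound $0$. But $j_\alpha$ has a cluster point in $\beta N=T_1\cup T_2$, so the upper limit of $r_{j_\alpha}$ is not $0$. Hence the only order-convergent nets in this set are the eventually constant ones.

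Now let $X_1=X_2=N\cup\{\infty\}$ be the one-point compactification of $N$, and let $Y$ be the diagonal of $X_2\times X_1$. Put $g_1(j)=p_j$, $g_2(j)=q_j$, and $g_1(\infty)=g_2(\infty)=0$. Then $Y$ is compact and both $g_i$ are continuous. However,

$$F_2(Y)=\{0\}\cup\{r_j\mid j\in N\}$$

is not compact, because its closed subsets $\{r_j\mid j\ge m\}$ are nonempty and nested and have no common point. In particular, $\circ$ is not jointly continuous. Theorems 1 and 2 nevertheless apply.
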